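# The Limits of Worker Scheduling in Asynchronous Decentralized Federated Learning on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In staleness-aware asynchronous decentralized federated learning, a coordinator decides which worker updates next. Existing analyses give upper bounds for schedules of bounded staleness, but do not say how fast the best schedule is. We study this question for fixed undirected networks, data-size aggregation weights, smooth strongly convex losses and a constant learning rate. The cost of a schedule is the total computation time it needs, in the worst case over losses, to reduce the distance to the algorithm's limit by a given factor. We prove an explicit lower bound that holds for every scheduler, including adaptive ones, and for all delays. We then give a schedule that activates each worker at a frequency set by a square-root rule. If workers have equal per-sample speeds and read up-to-date models, its cost is within 6% of the lower bound on every connected network and for all data sizes, in the limit of small learning rates. With equal per-sample speeds, the largest saving in computation over synchronous training on $N$ workers is at most a factor $(4/9+o(1))N^{1/3}$. A sequence of networks attains this factor at small learning rates. For general learning rates and speeds, a convex program determines the optimal cost within a factor 2.

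**Keywords:** Federated learning · Asynchronous · Decentralized · Worker scheduling · Lower bound

## 1 Introduction

In decentralized federated learning, each worker averages the models of its neighbors and then takes a gradient step on its own data. Synchronous training updates all workers equally often. Asynchronous decentralized federated learning (ADFL) drops this requirement, so the order and frequency of updates become design choices.

Ma et al. [1] give these choices to a coordinator. Their mechanism, SA-ADFL, selects one worker per round subject to staleness constraints. Its analysis, and that of its successor DySTop [2], multiplies the initial error after $T$ rounds by
$$\sum_i\alpha_i\,\rho^{\psi_iT/(1+\tau_{\max})}.$$
Here $\rho$ is the contraction factor of one gradient step, $\alpha_i$ and $\psi_i$ are the data share and activation frequency of worker $i$, and $\tau_{\max}$ is the maximum staleness. An upper bound of this kind cannot tell us how much a better coordinator would gain. There are three obstacles to finding out.

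- **Unrestricted Schedules:** A coordinator may repeat workers, skip workers and react to the models. A lower bound must cover all such sequences.
- **Coupled Workers:** An update helps only to the extent that the neighborhood has improved since the previous one. Workers cannot be analyzed separately.
- **Unequal Influence:** With data-size weights, both the influence of a worker and the cost of its update depend on where the data are.

We handle all three with an energy identity for the reversible random walk defined by the aggregation weights. Applied forward in time, it limits every schedule. Applied backward in time, it certifies a particular one.

Throughout, the network is fixed, connected and undirected, the losses are $L$-smooth and strongly convex, and schedules are compared at a common constant learning rate $\eta<1/L$. Rates are worst-case over the losses. Our contributions are the following.

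- We bound the progress of any run in terms of its update counts alone (Theorem 1). The bound holds on every network, at every horizon and for all delays.
- We give a square-root schedule that uses only neighborhood data sizes and training times. With up-to-date reads and $\eta\to0$, it is within a factor $1.06$ of optimal in total computation time when per-sample speeds are equal. When cost is the number of rounds, it is within a factor $4/3$ (Theorem 2).
- For equal per-sample speeds, we show that no scheduler saves more than a factor $\frac49N^{1/3}+O(N^{1/6})$ in computation over synchronous training. We construct networks on which the leading term is attained as $\eta\to0$. On those networks, a schedule that updates every worker once in every $O(N)$ rounds saves only a factor $O(\log N)$ (Theorem 3).
- For every $\eta<1/L$ and all speeds, we determine the optimal computation within a factor 2. If transmission time is negligible, we also determine the optimal wall-clock rate under any limit on concurrency within a factor 8 (Theorem 4).

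## 2 Related Works

### 2.1 Convergence of Asynchronous Decentralized Learning

Wu et al. [3] prove that asynchronous decentralized gradient methods converge to the fixed points of their synchronous versions with delay-independent learning rates. Their argument belongs to the maximum-norm theory of asynchronous iterations [4], which is also the source of our Lemma 1. Their rates count periods in which every worker has updated. They therefore certify no saving in computation over synchronous training.

Even et al. [5] quantify asynchronous speedups for gossip through delay-weighted Laplacians. Tyurin and Richtárik [6] study optimal time complexities over broad classes of decentralized stochastic methods. Our question is different: the update rule is that of [1], and we seek the best schedule on each given network, including the leading constant.

### 2.2 Update Orders in Relaxation Methods

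On quadratic losses, ADFL is a Gauss–Seidel-type relaxation. The closest lower bound we know is due to Varga [7]. For a symmetric nonnegative convergent Jacobi matrix, no ordering of a Gauss–Seidel sweep has more than twice the Jacobi rate. A sweep updates each coordinate once. Theorem 1 treats arbitrary sequences with arbitrary update counts, for which the gain is unbounded.

Frommer and Szyld [8] optimize upper bounds for randomized and greedy relaxation. We compare with their guarantee in Sect. 6.2. Avrachenkov et al. [9] use the Dirichlet energy to analyze coordinate updates for stationary distributions. The energy decrease of one relaxation step, which underlies Lemma 2, is classical (see [8, Sect. 2]). The backward mass flow in Sect. 5.3 is the diffusion used in push methods such as [10].

Square-root frequency rules are classical for minimizing waiting times in broadcast scheduling [11]. What we add is a proof that such a rule nearly optimizes the convergence rate of a coupled iteration, against all competing schedules.

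**Table 1.** Key Notations.

| Symbol | Semantics |
|---|---|
| $\mathcal V_i$ | Neighbors of worker $i$, including $i$ |
| $D_i,\ S_i,\ U_i$ | Data size of $i$; $S_i=\sum_{j\in\mathcal V_i}D_j$; $U_i=S_i+D_i$ |
| $A_i=a_iD_i$ | Time of one update of $i$, where $a_i$ is the time per sample |
| $P,\ \pi$ | Aggregation matrix and its stationary distribution |
| $b_i,\ J$ | $b_i=\pi_i(1+P_{ii})$; $J=\sum_i\sqrt{A_ib_i}$ |
| $\rho,\ \beta$ | $\rho=1-\eta\mu$; $\beta=\ln(1/\rho)$ |
| $n_i,\ W$ | Number of updates of $i$; total work $W=\sum_iA_in_i$ |
| $\kappa_i,\ \Gamma$ | Error coefficient of $i$; progress $\Gamma=-\ln\max_i\kappa_i$ |
| $\lambda(\cdot)$ | Spectral radius |

## 3 Asynchronous Decentralized Federated Learning

### 3.1 Workers and Weights

There are $N\ge2$ workers on a connected undirected graph. We write $i\sim j$ for distinct adjacent workers. Worker $i$ has $D_i>0$ samples and a loss $F_i$. The global loss is $F=\sum_i\alpha_iF_i$, where $\alpha_i=D_i/D$ and $D=\sum_iD_i$.

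As in [1], worker $i$ gives weight $P_{ij}=D_j/S_i$ to each $j\in\mathcal V_i$, and weight $0$ to all others. Put
$$Z=\sum_iD_iS_i,\qquad \pi_i=\frac{D_iS_i}{Z},\qquad b_i=\pi_i(1+P_{ii})=\frac{D_iU_i}{Z}.\tag{1}$$
The matrix $P$ is stochastic and irreducible. It is also reversible, since $\pi_iP_{ij}=D_iD_j/Z=\pi_jP_{ji}$ for $j\in\mathcal V_i$.

### 3.2 Runs and Schedules

All workers start from a model $\mathbf w_0$. A *run* is a finite sequence of updates, one per round, listed in order of completion. An update of worker $i$ reads one earlier version $\mathbf w_j^i$ of the model of each $j\in\mathcal V_i$ and creates the new version
$$\mathbf w_i=\hat{\mathbf w}_i-\eta\nabla F_i(\hat{\mathbf w}_i),\qquad \hat{\mathbf w}_i=\sum_jP_{ij}\mathbf w_j^i.\tag{2}$$
The run is *fresh* if every update reads the latest versions. A *schedule* is an infinite sequence of such updates.

An update of worker $i$ takes time $A_i>0$. The *work* of a run with update counts $n_i$ is $W=\sum_iA_in_i$. This is the training time if one worker computes at a time and transmission time is negligible. If all $A_i=1$, it is the number of rounds. Section 6.2 considers wall-clock time with concurrent updates.

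## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** Every $F_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** All updates use the same learning rate $\eta\in(0,1/L)$.

This includes the range $\eta<\mu/(2L^2)$ used in [1]. Under these assumptions, the map $\mathbf w\mapsto\mathbf w-\eta\nabla F_i(\mathbf w)$ is $\rho$-Lipschitz. Hence the synchronous form of (2) is a contraction in the block maximum norm and has a unique fixed point $(\mathbf w_i^\circ)_i$.

On Non-IID data this point generally differs from the minimizer of $F$. It does not depend on the schedule, so we compare schedules by how quickly they approach it. Let $\Delta=\max_i\|\mathbf w_0-\mathbf w_i^\circ\|$.

### 4.2 Analysis of Convergence Bounds

**The Worst Case of a Run.** Give every initial version the *coefficient* 1. Give a version created by worker $i$ the coefficient $\rho\sum_jP_{ij}\kappa_j^i$, where $\kappa_j^i$ is the coefficient of the version of $j$ that it reads. Let $\kappa_i$ be the coefficient of the last version of $i$. The *progress* of the run is $\Gamma=-\ln\|\kappa\|_\infty$.

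**Lemma 1.** *For every run, the following hold.*

*(a) $\|\mathbf w_i-\mathbf w_i^\circ\|\le\kappa_i\Delta$, with equality when all $F_i(\mathbf w)=\frac\mu2\|\mathbf w\|^2$.*

*(b) Suppose the run is fixed in advance and the gradients carry noise of conditional mean zero and conditional variance at most $\nu^2$. Then $(\mathbb E\|\mathbf w_i-\mathbf w_i^\circ\|^2)^{1/2}\le\kappa_i\Delta+\zeta$, where $\zeta=\eta\nu/\sqrt{1-\rho^2}$.*

*(c) In a fresh run, the coefficient of each worker is nonincreasing in time. Making a run fresh, with the same order of workers, increases no coefficient.*

*Proof.* Part (a) follows by induction from the Lipschitz bound. For the stated quadratics, $\mathbf w_i^\circ=0$ and $\mathbf w_i=\kappa_i\mathbf w_0$.

For (b), use induction and Minkowski's inequality. A new version with coefficient $\kappa'$ has mean square error at most
$$(\kappa'\Delta+\rho\zeta)^2+(1-\rho^2)\zeta^2\le(\kappa'\Delta+\zeta)^2.$$

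For (c), the inequality $\rho P\kappa\le\kappa$ holds initially. A fresh update lowers $\kappa_i$ to $(\rho P\kappa)_i$ and preserves the inequality. Thus, in the fresh run, older versions have coefficients at least as large as newer ones. The last claim follows by induction over the updates. ∎

So $\|\kappa\|_\infty$ is the exact worst-case contraction of a run. The same instance is worst for every run, so lower bounds on $\kappa$ also apply to randomized schedulers and to schedulers that inspect the models. They apply to the criterion of [1] as well. On this instance, the average $\overline{\mathbf w}=\sum_i\alpha_i\mathbf w_i$ satisfies
$$F(\overline{\mathbf w})-F^*=\Big(\sum_i\alpha_i\kappa_i\Big)^2\big(F(\mathbf w_0)-F^*\big).$$

**Two Lemmas for the Analysis.**

**Lemma 2.** *Let $P$ be any stochastic matrix that is reversible with respect to a positive vector $\pi$, and let $c\in\mathbb R^N$. Start from $z=0$. At step $t$, replace one coordinate $z_{i_t}$ by $c_{i_t}+(Pz)_{i_t}$, and let $d_t$ be its change. Then the final vector satisfies*
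$$\sum_t\pi_{i_t}(1+P_{i_ti_t})\,d_t^2+\mathcal E(z)=2\sum_i\pi_ic_iz_i,\tag{3}$$
*where $\mathcal E(z)=\frac12\sum_{i,j}\pi_iP_{ij}(z_i-z_j)^2\ge0$.*

*Proof.* By reversibility, $\mathcal E$ is the quadratic form of the symmetric matrix $\mathrm{diag}(\pi)(I-P)$. Adding $d=c_i+(Pz)_i-z_i$ to $z_i$ therefore increases $2\sum_j\pi_jc_jz_j-\mathcal E(z)$ by
$$2\pi_id\,\big(c_i+(Pz)_i-z_i\big)-\pi_i(1-P_{ii})d^2=\pi_i(1+P_{ii})d^2.$$
Summing over the steps gives (3). ∎

**Lemma 3.** *For real numbers $x_{ij}$, the function $f(x)=\ln\lambda\big([P_{ij}e^{x_{ij}}]\big)$ is convex, and $f(x)\ge\sum_{i,j}\pi_iP_{ij}x_{ij}$.*

*Proof.* Convexity is Kingman's theorem [12]. For a positive Perron eigenvector $\phi$, Jensen's inequality gives $f(x)+\ln\phi_i\ge\sum_jP_{ij}(x_{ij}+\ln\phi_j)$. Averaging over $i$ with weights $\pi_i$ cancels the terms in $\phi$. ∎

**A Lower Bound for Every Scheduler.**

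**Theorem 1.** *Consider any run with progress $\Gamma>0$, so that every $n_i\ge1$. With $\delta_{ij}$ the Kronecker delta, define*
$$B_{ij}(g)=\rho P_{ij}\exp\Big(\frac{(1+\delta_{ij})\,g}{2n_i}\Big).$$
*Then $\lambda(B(\Gamma))\le1$. In particular,*
$$\Gamma\le\frac{2\beta}{\sum_ib_i/n_i}\le\frac{2\beta\,W}{J^2}.\tag{4}$$

*Proof.* The function $\lambda(B(g))$ increases continuously from $\rho$ to infinity on $[0,\infty)$. Fix $g>0$ with $\lambda(B(g))=1$. We must show that $\Gamma\le g$. By Lemma 1(c), we may assume that the run is fresh.

Let $B(g)\phi=\phi$ with $\phi>0$, and put
$$\tilde P_{ij}=\frac{B_{ij}(g)\phi_j}{\phi_i},\qquad \tilde\pi_i=\pi_i\phi_i^2e^{-g/(2n_i)},\qquad c_i=\frac{(1+\tilde P_{ii})\,g}{2n_i}.$$
The matrix $\tilde P$ is stochastic. It is reversible with respect to $\tilde\pi$, because $\tilde\pi_i\tilde P_{ij}=\rho\,\pi_iP_{ij}\phi_i\phi_j$ for $i\ne j$.

The run applies the operations $x_i\leftarrow\rho(Px)_i$ in some order. Let $\Phi\ge0$ be the matrix of their composition. Then $\kappa=\Phi\mathbf 1$, so $\|\Phi\|_\infty=e^{-\Gamma}$.

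Repeat the run $k$ times starting from $x=\phi$, and write $y_i=\ln(\phi_i/x_i)$. At an update of $i$, Jensen's inequality gives
$$e^{-y_i^{\rm new}}=\sum_j\tilde P_{ij}\exp\Big(-\frac{(1+\delta_{ij})g}{2n_i}-y_j\Big)\ge\exp\big(-c_i-(\tilde Py)_i\big).$$
By induction $y\le z$, where $z$ is the process of Lemma 2 for $(\tilde P,\tilde\pi,c)$ with the same order of updates.

Each $z_i$ is a sum of $kn_i$ increments. Put $\tilde b_i=\tilde\pi_i(1+\tilde P_{ii})$. The Cauchy–Schwarz inequality and (3) give
$$\sum_i\frac{\tilde b_i\,z_i^2}{kn_i}\le2\sum_i\tilde\pi_ic_iz_i=g\sum_i\frac{\tilde b_i\,z_i}{n_i}.$$
Hence $z_i\le kg$ for some $i$. For this $i$,
$$e^{-kg}\min_j\phi_j\le(\Phi^k\phi)_i\le e^{-k\Gamma}\max_j\phi_j.$$
Letting $k\to\infty$ proves $\Gamma\le g$.

Lemma 3 now gives $0\ge\ln\lambda(B(\Gamma))\ge-\beta+\Gamma\sum_ib_i/(2n_i)$, which is the first inequality in (4). The second follows from $J^2\le(\sum_iA_in_i)(\sum_ib_i/n_i)$. ∎

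Since $\sum_ib_i>1$, a run that updates every worker $n$ times has $\Gamma<2\beta n$. Synchronous training achieves $\Gamma=\beta n$ with the same work. Reordering alone therefore gains less than a factor 2, in agreement with [7]. Larger gains require unequal frequencies.

## 5 Square-Root Scheduling

### 5.1 Problem Formulation

The *cost* of a schedule is the limit superior of $W/\Gamma$ over its finite prefixes. It is the work spent per factor $e$ of error reduction. Synchronous training has cost $C_{\rm syn}=\sum_iA_i/\beta$. The scheduling problem is
$$\textbf{(P1)}:\qquad C_{\rm opt}=\inf\{W/\Gamma:\ \text{runs with }\Gamma>0\}.$$
This is also the infimum of the cost over all schedules, since a fresh run can be repeated. By Theorem 1,
$$C_{\rm opt}\ge\frac{J^2}{2\beta}.\tag{5}$$

### 5.2 The Schedule

The second inequality in (4) is an equality when $n_i\propto\sqrt{b_i/A_i}$, that is, when
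$$n_i\propto\sqrt{(S_i+D_i)/a_i}.$$
Algorithm 1 uses these frequencies. It spaces the updates of each worker evenly and gives different workers independent phases. Its clock is virtual and serves only to order the updates.

> **Algorithm 1** Square-Root Scheduling
>
> 1: Set $p_i=\sqrt{A_i/b_i}$ for each $i$, and set $\Lambda=\beta^{-2/3}$
> 2: **for** each frame **do**
> 3: &emsp; Draw independent phases $\theta_i$, uniform on $[0,p_i)$
> 4: &emsp; Give worker $i$ the *ticks* $\theta_i+p_i\mathbb Z$
> 5: &emsp; **for** each tick in $(0,\Lambda]$, in increasing order **do**
> 6: &emsp;&emsp; Its owner performs update (2) on the latest models

Almost surely no two ticks coincide. Note that $\sum_ib_ip_i=\sum_iA_i/p_i=J$.

### 5.3 Performance Analysis

Define
$$\chi=\frac1{3J}\sum_i\sum_{j\ne i}\frac{(\pi_iP_{ij}p_j)^2}{b_ip_i}.\tag{6}$$
This number measures how much the weighted staleness of a worker's neighbors varies from one update to another.

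**Theorem 2.** *Fix the network, the data sizes and the times $A_i$. For all sufficiently small $\eta$, the cost $C_{\rm sqrt}$ of Algorithm 1 almost surely satisfies*
$$\frac{J^2}{2\beta}\le C_{\rm opt}\le C_{\rm sqrt}\le\big(1+\chi+O(\beta^{1/3})\big)\frac{J^2}{2\beta},\tag{7}$$
*where the implied constant depends on the fixed quantities. Moreover:*

*(a) If all $a_i$ are equal, then $\chi\le0.06$.*

*(b) If all $A_i$ are equal, then $\chi\le\frac13\max_{i\sim j}P_{ij}\le\frac13$.*

*(c) In general, $\chi\le\frac13\max_{i\sim j}\dfrac{a_jD_j}{a_iU_j}$.*

*Proof.* In (7), only the last inequality remains to be proved. Consider one frame with fixed phases, and call the versions present at its start *initial*. Identify each update $u$ with the version it creates, and let $i(u)$ be its worker.

We use a random walk that moves backward through the versions. From an update of worker $i$, it moves with probability $P_{ij}$ to the version of $j$ that this update read. It stops at an initial version. Let $X_i$ be the number of updates visited when the walk starts at the last version of $i$. The coefficient of $i$ over this frame is the mean of $\rho^{X_i}$.

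Let $K_i$ be the mean of $X_i$, and let $\bar K=\sum_i\pi_iK_i$. Let $m_u$ be the probability of visiting $u$ when the starting worker is drawn from $\pi$. Then $\sum_um_u=\bar K$. Below, $\mathbb E$ denotes expectation over the phases.

*Step 1: the visit probabilities have small energy.* Process the updates from last to first. Let $\pi_jz_j$ be the sum of $m_v$ over the processed updates $v$ of worker $j$. Suppose the next update to be processed is $u$, with $i(u)=i$.

The run is fresh. So the walk enters $u$ or a later version of $i$ exactly when it starts at worker $i$ or moves to worker $i$ from a processed update. Counting these entries in expectation gives
$$m_u+\pi_iz_i=\pi_i+\sum_j\pi_jz_jP_{ji}=\pi_i\big(1+(Pz)_i\big).$$
Thus $z$ is the process of Lemma 2 with $c=\mathbf 1$ and increments $m_u/\pi_{i(u)}$. By (3),
$$\sum_u\frac{b_{i(u)}}{\pi_{i(u)}^2}\,m_u^2\le2\bar K.\tag{8}$$

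*Step 2: the walk must cross the frame.* Give a version of $j$ created at tick $s$ the *date* $s+p_j/2$. For an initial version, use the last tick $s\le0$. With $p_{\max}=\max_jp_j$, the walk starts at a date at least $\Lambda-p_{\max}/2$ and stops at a date at most $p_{\max}/2$.

Let $u$ be an update of $i$, and let $\tau_j(u)$ be the virtual time since the preceding tick of $j$. In particular, $\tau_i(u)=p_i$. A step from $u$ lowers the date by an average of
$$r_u=\frac{(1+P_{ii})p_i}{2}+\sum_{j\ne i}P_{ij}\Big(\tau_j(u)-\frac{p_j}2\Big).$$
Telescoping the dates and then using Cauchy–Schwarz with (8), we get
$$\Lambda-p_{\max}\le\sum_um_ur_u\le\sqrt{2\bar KY},\qquad Y=\sum_u\frac{\pi_{i(u)}^2}{b_{i(u)}}\,r_u^2.\tag{9}$$

*Step 3: averaging over the phases.* Worker $i$ has $\Lambda/p_i$ ticks in the frame on average. Fix $\theta_i$ and one of these ticks $u$. The variables $\tau_j(u)$, $j\ne i$, are then independent and uniform on $(0,p_j)$. Therefore
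$$\mathbb EY=\sum_i\frac\Lambda{p_i}\,\frac{\pi_i^2}{b_i}\Big(\frac{b_i^2p_i^2}{4\pi_i^2}+\frac1{12}\sum_{j\ne i}P_{ij}^2p_j^2\Big)=\frac{\Lambda J(1+\chi)}4.$$
Take expectations in (9) and apply Cauchy–Schwarz again. For $\Lambda\ge p_{\max}$ this gives
$$\mathbb E\bar K\ge\frac{(\Lambda-p_{\max})^2}{2\,\mathbb EY}\ge\frac{2(\Lambda-2p_{\max})}{J(1+\chi)}.\tag{10}$$

*Step 4: from visits to contraction.* A frame has $O(\Lambda)$ updates, so $X_i=O(\Lambda)$. The vector $(K_i)$ is the result of the process of Lemma 2 with $c=\mathbf 1$, run in the forward order. Hence $\mathcal E(K)\le2\bar K=O(\Lambda)$. Since the graph is connected, $|K_i-\bar K|=O(\sqrt\Lambda)$ for all $i$, uniformly in the phases.

Let $\Phi$ be the matrix of the frame, as in the proof of Theorem 1. From $\rho^X\le1-\beta X+\beta^2X^2/2$ and (10), we obtain $\mathbb E\Phi\mathbf 1\le e^{-\Gamma_0}\mathbf 1$, where
$$\Gamma_0=\frac{2\beta\Lambda}{J(1+\chi)}-O\big(\beta\sqrt\Lambda+\beta^2\Lambda^2\big)=\frac{2\beta\Lambda}{J(1+\chi)}\big(1-O(\beta^{1/3})\big).$$

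The frames are independent, so $\mathbb E\|\kappa\|_\infty\le Ne^{-k\Gamma_0}$ after $k$ frames. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\kappa\|_\infty\le k^2Ne^{-k\Gamma_0}$ for all large $k$. Each frame has work at most $J\Lambda+\sum_iA_i$, and progress does not decrease within a frame. Hence $C_{\rm sqrt}\le(J\Lambda+\sum_iA_i)/\Gamma_0$, which proves (7).

*Step 5: bounds on $\chi$.* By reversibility and $p_i^2=A_i/b_i$, the $(i,j)$ summand in (6), for $i\sim j$, equals
$$b_ip_i\cdot\frac{A_j}{A_i}\cdot\frac{P_{ij}}{1+P_{ii}}\cdot\frac{P_{ji}}{1+P_{jj}}\;=\;b_ip_i\cdot\frac{D_j}{U_i}\cdot\frac{a_jD_j}{a_iU_j}.$$
Since $\sum_ib_ip_i=J$, the left expression gives (b) and the right expression gives (c).

For (a), put
$$x_j=\frac{D_j}{U_j}\le\frac12,\qquad R_j=D_j\sqrt{U_j},\qquad R=\sum_jR_j,\qquad G_j=D_j\sum_{i\sim j}\frac{D_i}{\sqrt{U_i}}.$$
Here $b_ip_i$ is proportional to $R_i$, and $\sum_{j\sim i}D_j=U_i(1-2x_i)$. It follows that
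$$3\chi=\frac1R\sum_jx_jG_j,\qquad \sum_j(G_j+2x_jR_j)=R.\tag{11}$$
Also, $U_i\ge D_j$ for $i\sim j$, so $G_j\le R_j(1-2x_j)/\sqrt{x_j}$.

For all $x\ge0$,
$$(x-0.18)(1-2x)\le0.27x-0.0225\le0.36\,x^{3/2}.$$
The first inequality holds because $2x^2-1.09x+0.1575$ has negative discriminant. The second is the tangent bound at $x=1/4$. Consequently
$$(x_j-0.18)\,G_j\le0.36\,x_jR_j,$$
the case $x_j\le0.18$ being trivial. Summing over $j$ and using (11) gives $3\chi\le0.18$. ∎

For a common per-sample time $a$, Theorem 2 identifies the optimal cost as $\eta\to0$, up to 6%, as
$$\frac{a}{2\eta\mu}\cdot\frac{\big(\sum_iD_i\sqrt{S_i+D_i}\big)^2}{\sum_iD_iS_i}.$$
This expression depends on the topology only through the neighborhood data sizes.

## 6 Performance Evaluation

The evaluation in this section is analytical.

### 6.1 Comparison with Synchronous Training

The *speedup* of a schedule of cost $C$ is $C_{\rm syn}/C$. It compares total computation at the same learning rate.

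**Theorem 3.** *Suppose all $a_i$ are equal.*

*(a) For every network, all data sizes and every $\eta<1/L$, the speedup of any schedule is at most $(4N)^{1/3}$. It is also at most $\frac49N^{1/3}+O(N^{1/6})$, with an absolute implied constant.*

*(b) There is a sequence of networks and data sizes with $N\to\infty$ on which Algorithm 1 has speedup at least $(\frac49-o(1))N^{1/3}$, provided $\eta$ is small enough for the given network.*

*(c) On the same networks, for every $\eta<1/L$, a schedule that updates each worker in every $\tau$ consecutive rounds has speedup $O(\tau\log N/N)$.*

*Proof.* By (1) and (5), every speedup is at most
$$\frac{2\sum_iA_i}{J^2}=\frac{2DZ}{R^2}.\tag{12}$$

(a) This expression is unchanged when all data sizes are scaled, so take $D=1$. For a set $\mathcal H$ of workers, let $D(\mathcal H)=\sum_{i\in\mathcal H}D_i$, $R_{\mathcal H}=\sum_{i\in\mathcal H}R_i$ and $s_i=D(\mathcal V_i\cap\mathcal H)$.

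We first use the argument behind Littlewood's $4/3$ inequality [13]. Since $D(\mathcal V_j\cap\mathcal V_k)\le\sqrt{U_jU_k}$,
$$\sum_{i\in\mathcal H}D_is_i^2=\sum_{j,k\in\mathcal H}D_jD_k\,D(\mathcal V_j\cap\mathcal V_k\cap\mathcal H)\le R_{\mathcal H}^2.$$
Hölder's inequality then gives
$$\sum_{i\in\mathcal H}D_is_i\le\Big(\sum_{i\in\mathcal H}D_i\sqrt{s_i}\Big)^{2/3}\Big(\sum_{i\in\mathcal H}D_is_i^2\Big)^{1/3}\le R_{\mathcal H}^{4/3}.\tag{13}$$
Next, $U_i\ge2D_i$ and the power mean inequality give
$$R_{\mathcal H}\ge\sqrt{2/N}\;D(\mathcal H)^{3/2}.\tag{14}$$
Taking $\mathcal H$ to be all workers, we obtain $2Z/R^2\le2R^{-2/3}\le(4N)^{1/3}$.

For the sharper bound we may assume that $N$ is large. We may also assume $R<27N^{-1/2}$, since otherwise $2R^{-2/3}\le\frac29N^{1/3}$.

Let $\mathcal H=\{i:U_i>R^{4/3}\}$. Then $D(\mathcal H)\le R^{1/3}<3N^{-1/6}$. Applying (14) to the complement of $\mathcal H$ gives
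$$y:=R-R_{\mathcal H}\ge\sqrt{2/N}\,\big(1-3N^{-1/6}\big)^{3/2}.$$
In $Z=\sum_i\sum_{j\in\mathcal V_i}D_iD_j$, separate the pairs that lie inside $\mathcal H$. By (13),
$$Z\le R_{\mathcal H}^{4/3}+2\sum_{i\notin\mathcal H}D_iS_i\le R_{\mathcal H}^{4/3}+2R^{5/3}.$$
The function $x^{4/3}/(x+y)^2$ on $x\ge0$ is largest at $x=2y$. Therefore
$$\frac{2Z}{R^2}\le\frac{2^{7/3}}9\,y^{-2/3}+4R^{-1/3}\le\frac49\cdot\frac{N^{1/3}}{1-3N^{-1/6}}+4N^{1/6}.$$

(b) For an integer $h\to\infty$, put $m=\lceil\ln h\rceil$ and $k=8m^2h^3$. Take a clique of $k$ workers with one sample each. Attach to each of them $m$ pendant workers with $h$ samples each. Then $N=k(m+1)$, so $N^{1/3}=(2+o(1))mh$.

Clique workers have $U_i=k+mh+1$, and pendant workers have $U_i=2h+1$. Up to factors $1+o(1)$,
$$D=kmh,\qquad Z=k^2,\qquad R=k^{3/2}+kmh\sqrt{2h}=\tfrac32k^{3/2}.$$
Thus (12) equals $(\frac89+o(1))mh=(\frac49+o(1))N^{1/3}$.

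In (11), clique workers have $x_j\le1/k$, so they contribute at most $1/k$ to $3\chi$. Pendant workers have $G_j\le h/\sqrt k$, so they contribute $O(mh/k)$. Hence $\chi\to0$, and Theorem 2 proves (b).

(c) After $T$ rounds, $W\ge\lfloor T/\tau\rfloor\sum_iA_i$. Each clique worker has $b_i=(1+o(1))/k$, and their update counts sum to at most $T$. So $\sum_ib_i/n_i\ge(1-o(1))k/T$, and (4) gives $\Gamma\le(2+o(1))\beta T/k$. Letting $T\to\infty$, the speedup is at most $(2+o(1))\tau/k=O(\tau\log N/N)$. ∎

With one update per round, $\tau$ is at least $N$. By part (c), staying within a constant factor of this minimum loses a factor $N^{1/3-o(1)}$ on these networks. To come within a constant factor of the best speedup, a schedule must leave some models unchanged for $N^{4/3-o(1)}$ rounds.

### 6.2 General Learning Rates and Concurrent Updates

Theorem 2 needs a learning rate that is small for the given network. For other learning rates, consider
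$$\textbf{(P2)}:\qquad C_{\rm cvx}=\min_{q\in\mathcal Q}\sum_i\frac{A_i}{q_i},\qquad \mathcal Q=\big\{q>0:\ \lambda\big(\rho P\,\mathrm{diag}(e^{q_i})\big)\le1\big\}.$$
This program is convex by Lemma 3. Its minimum is attained, because $\beta\mathbf 1\in\mathcal Q$, every $q\in\mathcal Q$ satisfies $\rho P_{ii}e^{q_i}\le1$, and the objective diverges as any $q_i\to0$.

For wall-clock time, suppose that at most $M$ updates run at once, with at most one per worker. An update of $i$ reads its inputs when it starts and becomes available $A_i$ time units later. Let $H_M(\Gamma)$ be the least time needed for progress at least $\Gamma$. Define $\gamma>0$ by $\lambda\big(\rho P\,\mathrm{diag}(e^{\gamma A_i})\big)=1$.

**Theorem 4.** *For every network, all times $A_i$ and every $\eta<1/L$,*
$$\tfrac12C_{\rm cvx}\le C_{\rm opt}\le C_{\rm cvx}.$$
*Moreover, with $\Theta=\max\{C_{\rm cvx}/(2M),\,1/\gamma\}$,*
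$$\Theta\,\Gamma\le H_M(\Gamma)\le8\,\Theta\,\Gamma+O(1),$$
*where the last term does not depend on $\Gamma$.*

*Proof. Lower bounds.* Given a run with $\Gamma>0$, put $q_i=\Gamma/(2n_i)$. The matrix $\rho P\,\mathrm{diag}(e^{q_i})$ is similar to $\mathrm{diag}(e^{q_i})\rho P$, which is entrywise at most $B(\Gamma)$. So $q\in\mathcal Q$ by Theorem 1, and $2W/\Gamma\ge C_{\rm cvx}$. This bounds $C_{\rm opt}$. It also gives $H_M(\Gamma)\ge C_{\rm cvx}\Gamma/(2M)$, since work $W$ takes time at least $W/M$.

Next let $\phi$ be the Perron vector of $\mathrm{diag}(e^{\gamma A_i})\rho P$, scaled so that $\max_i\phi_i=1$. An update of $i$ that finishes at time $t$ reads versions finished by time $t-A_i$. By induction, every version of $i$ available at time $t$ has coefficient at least $\phi_ie^{-\gamma t}$. Hence $H_M(\Gamma)\ge\Gamma/\gamma$.

*Upper bounds.* Take any numbers $0\le l_i<p_i$ with $p+l\in\mathcal Q$. On a virtual clock, let the $k$-th update of $i$ occupy $[kp_i-l_i,\,kp_i]$, and regard the initial versions as ending at time $0$. Each update reads the last versions that end strictly before it starts. So an update of $i$ that ends at $s$ reads a version of $j$ that ends no earlier than $s-l_i-p_j$.

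The matrix $\mathrm{diag}(e^{l_i})\,\rho P\,\mathrm{diag}(e^{p_i})$ has spectral radius at most 1. Let $\phi\ge\mathbf 1$ be a Perron vector of it. By induction, a version of $i$ that ends at $s$ has coefficient at most $\phi_ie^{-s}$. The induction remains valid if newer versions are read instead. Thus the updates ending by virtual time $s$ achieve progress $s-O(1)$ with work at most $s\sum_iA_i/p_i$.

Let $q^*$ solve (P2). The choice $l=0$, $p=q^*$ proves $C_{\rm opt}\le C_{\rm cvx}$.

For wall-clock time, choose $l_i=\gamma A_i/4$ and $p_i=q_i^*/2+\gamma A_i/4$. Then $p+l\in\mathcal Q$ by convexity, and the work is at most $2sC_{\rm cvx}$. A chain of dependent updates occupies disjoint virtual intervals, so its total real duration is at most $4s/\gamma$. The updates of any one worker form such a chain.

Now start each update as soon as its inputs and one of the $M$ slots are available. Graham's list-scheduling bound [14] states that the finishing time is at most the work divided by $M$, plus the duration of the longest chain. This is at most $s(2C_{\rm cvx}/M+4/\gamma)\le8\Theta s$. Taking $s=\Gamma+O(1)$ completes the proof. ∎

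The upper bound $C_{\rm cvx}$ is a weighted-norm estimate in the style of [4]. For $A_i=1$ it also parallels [8, Theorem 4]. Applied to $\rho P$, that theorem guarantees a factor $1-1/\sum_j(1-e^{-q_j})^{-1}$ per update, where $e^{-q_j}<1$ are weighted column sums of $\rho P$. Such a vector $q$ lies in $\mathcal Q$, and to first order in $q$ the resulting cost is the objective of (P2).

Our results add two facts to this. First, no schedule improves on $C_{\rm cvx}$ by more than a factor 2. Second, Algorithm 1 approaches this factor when $A_i=1$, the weights $P_{ij}$ are all small and $\eta\to0$. Indeed, Lemma 3 gives $\sum_i\pi_iq_i\le\beta$ on $\mathcal Q$, so $\beta C_{\rm cvx}\ge(\sum_i\sqrt{\pi_i})^2$. In this regime, Theorem 2(b) gives $\beta C_{\rm sqrt}\le(\frac12+o(1))(\sum_i\sqrt{\pi_i})^2$.

## 7 Conclusion

We have bounded what any coordinator can achieve with the update rule of SA-ADFL on a fixed undirected network, in the worst case over smooth strongly convex losses. For equal per-sample speeds and small learning rates, a square-root schedule is within 6% of optimal in total computation. The largest possible saving over synchronous training then has order $N^{1/3}$, with sharp constant $4/9$. Keeping every model nearly as recent as possible can forfeit all but a logarithmic part of that saving.

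The 6% guarantee is asymptotic in the learning rate, and we do not claim that $1.06$ is the best constant. It remains open whether a similar guarantee holds at learning rates that do not depend on the network.
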